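# The Fischer–Burmeister Exponent as a Threshold for the Semismooth Newton Method at Singular Solutions of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linesearch semismooth Newton method for the complementarity functions $a+b-(|a|^q+|b|^q)^{1/q}$, where $q=2$ gives the Fischer–Burmeister function. For the reformulation with slack variables, we assume only that the problem mapping has a Lipschitzian derivative and that *one* generalized Jacobian at the solution is nonsingular. The solution may be nonisolated, and no error bound is needed. For $1<q<2$, we prove superlinear convergence to this solution, with R-order at least $q$, from all but an $O(r^c)$ fraction of the ball of radius $r$ around it. This assertion is false for every $q\ge2$. For smoother data, at degenerate solutions with a 2-regular singularity of corank one satisfying certain sign conditions, the method converges linearly with ratio $1/2$ from an open cone of starting points, with or without slack variables, and doubling the step gives error $O(4^{-k})$. For $q=2$ and slack variables, the slowdown is delayed: from most starting points at distance $r$, the method first converges quadratically down to the accuracy $\exp(-r^{-c})$.

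**Keywords:** nonlinear complementarity problem, Fischer–Burmeister function, singular solution, critical solution, semismooth Newton method, superlinear convergence, extrapolation

## 1. INTRODUCTION

Given a smooth mapping $F:\mathbb R^p\to\mathbb R^p$, the nonlinear complementarity problem (NCP) asks for $u$ such that
$$u\ge0,\quad F(u)\ge0,\quad \langle u,F(u)\rangle=0. \tag{1.1}$$
A complementarity function $\psi:\mathbb R^2\to\mathbb R$ vanishes exactly on the two nonnegative half-axes. Our main examples are
$$\psi_q(a,b)=a+b-(|a|^q+|b|^q)^{1/q},\qquad q>1; \tag{1.2}$$
see [1]. The Fischer–Burmeister function [6] is $\psi_2$. Applying $\psi$ componentwise, one can write (1.1) in the *standard form*
$$\psi(u,F(u))=0, \tag{1.3}$$
or in the *slack form*
$$\psi(u,s)=0,\quad F(u)-s=0. \tag{1.4}$$

The classical theory of the semismooth Newton method requires all matrices in the $B$-differential at the solution to be nonsingular [18], [14, Theorem 2.42]. Izmailov, Uskov and Yan [15] tested the method for (1.3) with $\psi_2$ on problems with degenerate, often singular, solutions. They found the attraction to critical solutions, which slows down the Newton method for smooth equations, to be far less persistent here. They also found that extrapolation still helps, and pointed out the absence of a theory.

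We develop such a theory, and show that the exponent $q=2$ separates two kinds of behavior.

- Let $F'$ be Lipschitz-continuous, and let at least one matrix in the $B$-differential of (1.4) at the solution be nonsingular. For $1<q<2$, the method for (1.4) converges to this solution superlinearly from a set of starting points of asymptotic density one (Corollary 2.1).
- For $q\ge2$ this fails. If $F''$ is Lipschitz-continuous, and the solution has a 2-regular singularity of corank one satisfying the sign conditions of Theorem 3.1, then an open cone of starting points yields linear convergence, for both forms. Extrapolation accelerates this convergence.
- For $q=2$, under the assumptions of the first item, most starting points at distance $r$ yield at least a multiple of $\log(1/r)$ quadratically convergent iterations (Corollary 2.1). Proposition 3.2 gives the same delay for (1.3), within the cone above and under one more condition. Thus, the attraction can be present and yet invisible in floating-point experiments.

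Section 2 establishes fast convergence, and Section 3 is concerned with attraction. Section 4 contains examples, including one in which the density of starting points with superlinear convergence drops from one to zero at $q=2$. Vector norms are Euclidean, and $C$, $c$ denote positive constants independent of the iteration index and of the starting point, unless stated otherwise.

## 2. EXPONENTS $q\le2$ AND FAST CONVERGENCE

To treat both forms at once, consider the system
$$H(x)=0,\quad a(x)\ge0,\quad b(x)\ge0,\quad\langle a(x),b(x)\rangle=0, \tag{2.1}$$
with $a,b:\mathbb R^n\to\mathbb R^p$ and $H:\mathbb R^n\to\mathbb R^{n-p}$, and put
$$\Phi(x)=(\psi(a(x),b(x)),\,H(x)).$$
For (1.3) we have $x=u$, $a=u$, $b=F(u)$, and $H$ is absent. For (1.4) we have $x=(u,s)$, $a=u$, $b=s$, $H=F(u)-s$. Karush–Kuhn–Tucker systems also have the form (2.1).

The function $\psi$ will always be concave and positively homogeneous. By $\partial_B\psi$ we denote the set of limits of its gradients. The method below is that of [15, Algorithm 3.1], with a specific rule at the kink of $\psi$.

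**Algorithm 2.1:**
Fix $\sigma\in(0,3/4)$, $\varkappa\in(0,1)$, and $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

1. Stop if $\Phi(x^k)=0$.
2. For $i=1,\dots,p$, take $(\alpha_i^k,\beta_i^k)\in\partial_B\psi(a_i(x^k),b_i(x^k))$. If $k\ge1$ and $a_i(x^k)=b_i(x^k)=0$, keep the pair used at the previous iteration. Let $J_k$ consist of the rows $\alpha_i^ka_i'(x^k)+\beta_i^kb_i'(x^k)$, followed by $H'(x^k)$. Find $v^k$ from $\Phi(x^k)+J_kv=0$.
3. Let $\tau_k$ be the largest $\tau\in\{1,\varkappa,\varkappa^2,\dots\}$ such that
$$\|\Phi(x^k+\tau v^k)\|\le(1-\sigma\tau)\|\Phi(x^k)\|. \tag{2.2}$$
4. Put $x^{k+1}=x^k+\tau_kv^k$.

By homogeneity, the retained pair belongs to $\partial_B\psi(0,0)$. By Euler's identity, for $i\le p$ the $i$-th Newton equation is
$$\alpha_i^k\big(a_i(x^k)+a_i'(x^k)v\big)+\beta_i^k\big(b_i(x^k)+b_i'(x^k)v\big)=0. \tag{2.3}$$
This identity also underlies the finite termination result in [10]. In the slack form, the step in $s$ can be eliminated, so both forms require one $p\times p$ linear system per iteration.

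Fix a solution $\bar x$ of (2.1). Write $z=x-\bar x$ and $t=\|z\|$, and similarly $z^k$ and $t_k$. Let
$$I_0=\{i\mid a_i(\bar x)=b_i(\bar x)=0\},\qquad I_1=\{1,\dots,p\}\setminus I_0.$$
We assume that $m=|I_0|\ge1$, as otherwise the assumption of Theorem 2.1 reduces to the classical one.

A *branch* is a mapping $g=(g_1,\dots,g_p,H)$ with $g_i\in\{a_i,b_i\}$ and $g(\bar x)=0$. We denote by $h_i$ the other member of the $i$-th pair. The components $g_i$ with $i\notin I_0$ are the same for all branches. A branch is *nonsingular* if $g'(\bar x)$ is nonsingular.

For either form of the NCP, branches correspond to index sets $I$ with
$$\{i\mid\bar u_i>0\}\subset I\subset\{i\mid F_i(\bar u)=0\}. \tag{2.4}$$
Such a branch is nonsingular if and only if $I=\emptyset$ or the principal submatrix $F'(\bar u)_{II}$ is nonsingular. In the slack form, multilinearity of the determinant shows that a nonsingular branch exists if and only if $\partial_B\Phi(\bar x)$ contains a nonsingular matrix.

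Existing ways of relaxing the classical assumption change the method. Active-set methods [2] and the LP-Newton method [4] rely on Lipschitzian error bounds, and the proximal Newton-like methods of [16] on Hölderian ones. Closest to our setting are [3, 5], where added correction steps steer the iterates to points with a suitable nonsingular generalized Jacobian. Algorithm 2.1 has no such device, and knows neither $I_0$ nor the nonsingular branch. Its matrices may tend to a singular limit, and our task is to bound how fast this happens.

Let $\psi=\psi_q$. Its gradient depends only on the polar angle $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ of the argument. Denote it by $(\alpha(\theta),\beta(\theta))$. Both components lie in $[0,2]$, and their sum is at least $2-2^{1/q}>0$. Set
$$w(\theta)=\frac{\alpha(\theta)}{\alpha(\theta)+\beta(\theta)},\qquad d(\theta)=|\sin\theta\cos\theta|.$$
Let $T_\pm(\theta)$ be the polar angles of the vectors $\pm(1-w(\theta),-w(\theta))$, and let $T_0(\theta)=\theta$.

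Suppose that $a_i$ and $b_i$ are affine. By (2.3), a full step puts the pair $(a_i,b_i)$ on the line orthogonal to $(\alpha_i^k,\beta_i^k)$. The angle defining the weights is therefore transformed by $T_+$, $T_-$, or $T_0$, the last case occurring when the pair vanishes. The rest of the problem only decides which of the three maps is applied.

Accordingly, call a sequence $\{\theta^k\}\subset\mathbb T^{I_0}$ *admissible* if
$$\theta_i^{k+1}\in\{T_+(\theta_i^k),\,T_-(\theta_i^k),\,T_0(\theta_i^k)\}\qquad\text{for all } i,\ k.$$
Let $J(\theta)$ be the matrix with rows $\alpha(\theta_i)a_i'(\bar x)+\beta(\theta_i)b_i'(\bar x)$ for $i\in I_0$, and $g_i'(\bar x)$ for $i\notin I_0$. The next lemma is a parameter exclusion argument of the kind used in small divisor problems.

**Lemma 2.1:**
*Let $q>1$, and let some branch be nonsingular. Then there is $K_0\ge1$ with the following property. For every $\lambda\ge1$, there is a set $\Theta_\lambda\subset\mathbb T^{I_0}$, whose complement has measure at most $K_0e^{-\lambda}$, such that every admissible sequence with $\theta^0\in\Theta_\lambda$ satisfies*
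$$\|J(\theta^k)^{-1}\|\le\exp(K_0\lambda q^k)\qquad\forall\,k\ge0. \tag{2.5}$$

*Proof*
All constants in this proof are independent of $\lambda$. Let $(a,b)=(\cos\theta,\sin\theta)$ and $N=(|a|^q+|b|^q)^{1/q}$. Bernoulli's inequality gives
$$\alpha\ge1-\Big(1-\frac{|b|^q}{N^q}\Big)^{(q-1)/q}\ge\frac{q-1}{q}\,\frac{|b|^q}{N^q},$$
and similarly for $\beta$. Hence,
$$\min\{w,1-w\}\ge c\,d^{\,q}. \tag{2.6}$$
Inside each quadrant, differentiation in $\theta$ yields
$$(\alpha',\beta')=(q-1)d^{\,q-2}N^{1-2q}\,(b,-a),\qquad 
w'=\frac{(q-1)d^{\,q-2}N^{1-2q}\,\psi_q(a,b)}{(\alpha+\beta)^2}.$$
On the unit circle, $\psi_q$ vanishes only at $\theta=0$ and $\theta=\pi/2$, with derivatives $\pm1$. Thus $|\psi_q|\ge c\,d$ there, and $|w'|\ge c\,d^{\,q-1}$. In particular, $w$ is strictly monotone in each open quadrant. Furthermore,
$$d(T_\pm(\theta))=\frac{w(1-w)}{w^2+(1-w)^2},\qquad |T_\pm'|=\frac{|w'|}{w^2+(1-w)^2}.$$
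It follows that each $T\in\{T_+,T_-,T_0\}$ maps each open quadrant injectively into an open quadrant, and
$$d(T(\theta))\ge c\,d(\theta)^q,\qquad |T'(\theta)|\ge c\,d(\theta)^{q-1}. \tag{2.7}$$

Let $G=\{\theta\in\mathbb T^{I_0}\mid d(\theta_i)\ge e^{-\lambda}\ \forall i\}$. Its complement has measure at most $Ce^{-\lambda}$. For an admissible sequence starting in $G$, the first inequality in (2.7) gives
$$d(\theta_i^k)\ge\exp(-C\lambda q^k). \tag{2.8}$$
Fix $k$, and fix the maps applied to each coordinate during the first $k$ steps. There are $3^{mk}$ such choices. The resulting map $\theta_i^0\mapsto w(\theta_i^k)$ is injective on each open quadrant. By (2.7) and (2.8), on $G$ the absolute value of its derivative is at least
$$\prod_{j=0}^kc\,d(\theta_i^j)^{q-1}\ge\exp(-C_1\lambda q^k). \tag{2.9}$$

For $y\in[0,1]^{I_0}$, let $D(y)$ be the determinant of the matrix with rows $y_ia_i'(\bar x)+(1-y_i)b_i'(\bar x)$ for $i\in I_0$, and $g_i'(\bar x)$ otherwise. It is affine in each $y_i$, and its values at the vertices of the cube are the determinants of the branches. So $D\not\equiv0$. Any such polynomial satisfies
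$$\operatorname{meas}\{y\mid|D(y)|\le\eta\}\le C\eta^{1/m},\qquad 0<\eta\le1. \tag{2.10}$$
This is clear for $m=1$. For $m>1$, write $D=y_mD_1+D_0$. If $D_1\equiv0$, apply induction to $D_0$. Otherwise, by induction, the set where $|D_1|\le\eta^{(m-1)/m}$ has measure at most $C\eta^{1/m}$. Outside this set, the inequality $|D|\le\eta$ confines $y_m$ to an interval of length $2\eta^{1/m}$.

Let $B_k$ be the set of $\theta^0\in G$ from which some admissible sequence has
$$\big|D\big((w(\theta_i^k))_{i\in I_0}\big)\big|\le\exp(-K_1\lambda q^k).$$
Changing variables on each of the $4^m$ products of quadrants, and using (2.9) and (2.10), we obtain
$$\operatorname{meas}B_k\le C\,4^m3^{mk}\exp\big((mC_1-K_1/m)\lambda q^k\big).$$
For a sufficiently large $K_1$, this is at most $2^{-k}e^{-\lambda}$ for all $k\ge0$ and $\lambda\ge1$. Put $\Theta_\lambda=G\setminus\bigcup_kB_k$. The matrices $J(\theta)$ are bounded, and $|\det J(\theta)|\ge c\,|D((w(\theta_i))_{i\in I_0})|$. Cramer's rule now gives (2.5). □

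**Theorem 2.1:**
*Let $H$, $a$, $b$ have Lipschitz-continuous derivatives near $\bar x$, let $a_i$ and $b_i$ be affine for $i\in I_0$, and let some branch be nonsingular. Let $\psi=\psi_q$ with $1<q\le2$.*

*Then there is $K\ge1$ such that the following holds for every $\lambda\ge1$. Suppose that $t_0\le e^{-K\lambda}$, that the pairs $(a_i(x^0),b_i(x^0))$, $i\in I_0$, are nonzero, and that the vector of their polar angles belongs to $\Theta_\lambda$. Then, unless Algorithm 2.1 has already stopped at $\bar x$, its $k$-th iteration is well defined, and*
$$\tau_k=1,\qquad t_k\le t_0^{\,q^k/2}, \tag{2.11}$$
*for the following values of $k$:*

*(a) for all $k$ if $q<2$, in which case the convergence to $\bar x$ is Q-superlinear;*

*(b) for all $k\le\log(1/t_0)/(K\lambda)$ if $q=2$.*

*Proof*
We first analyze one iteration, assuming that all the previous steps were full. The angles defining the weights for $i\in I_0$ then form an initial segment of an admissible sequence. Therefore,
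$$\|J(\theta^k)^{-1}\|\le\Lambda_k:=\exp(K_0\lambda q^k).$$

Put $\mu_k=\max_{i\in I_1}|g_i(x^k)|=O(t_k)$, with $\mu_k=0$ if $I_1=\emptyset$. For $i\in I_1$, the function $h_i$ is bounded away from zero near $\bar x$. Hence, in the $i$-th row of $J_k$, the weight of $g_i'$ is $1+O(\mu_k^{q-1})$, and that of $h_i'$ is $O(\mu_k^q)$. For $i\in I_0$, the rows of $J_k$ and $J(\theta^k)$ coincide, and $\Phi_i(x^k)=(J_kz^k)_i$. Euler's identity and Taylor's formula thus give
$$J_k=J(\theta^k)+O(t_k^{q-1}),\qquad \Phi(x^k)-J_kz^k=O(t_k^2+\mu_k^q)=O(t_k^q). \tag{2.12}$$

Suppose that
$$\Lambda_k^2\,t_k^{q-1}\le c_0, \tag{2.13}$$
where $c_0$ is a small constant. Then $\|J_k^{-1}\|\le2\Lambda_k$, and (2.12) implies
$$\|z^k+v^k\|\le C\Lambda_k(t_k^2+\mu_k^q)\le C'c_0\,t_k/\Lambda_k,\qquad\|\Phi(x^k)\|\ge t_k/(4\Lambda_k). \tag{2.14}$$
In particular, the algorithm can stop only at $\bar x$. Since $\Phi$ is Lipschitz-continuous near $\bar x$, (2.14) shows that (2.2) holds with $\tau=1$ if $c_0$ is small enough. We also have $\|v^k\|\le2t_k$, so (2.3) for $i\in I_1$ yields
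$$\mu_{k+1}\le C(t_k^2+\mu_k^q). \tag{2.15}$$

If $K$ is large enough, independently of $\lambda$, then the bound on $t_k$ in (2.11) implies (2.13), because
$$\Lambda_k^2t_k^{q-1}\le\exp\big((2K_0-(q-1)K/2)\lambda q^k\big).$$
It remains to propagate this bound.

(a) Put $\rho_k=\max\{\mu_k,t_k^{2/q}\}$, so that $t_k^2+\mu_k^q\le2\rho_k^q$. Choose $C_2\ge1$ such that $\rho_0\le C_2t_0$ and such that (2.15) implies $\mu_{k+1}\le C_2^{q-1}\rho_k^q$. We prove by induction that
$$C_2\rho_k\le(C_2^2t_0)^{q^k}. \tag{2.16}$$
This holds for $k=0$. Assume it for some $k$. For large $K$ we have $(C_2^2t_0)^q\le t_0$, and so $t_k\le\rho_k^{q/2}\le t_0^{q^k/2}$. Thus (2.13)–(2.15) apply, and
$$t_{k+1}^{2/q}\le(2C\Lambda_k)^{2/q}\rho_k^2\le(2C\Lambda_k)^{2/q}(C_2^2t_0)^{(2-q)q^k}\rho_k^q\le\rho_k^q.$$
The last inequality holds for large $K$, uniformly in $k$ and $\lambda$, because $q<2$. Hence $C_2\rho_{k+1}\le(C_2\rho_k)^q$, which completes the induction. By (2.14), $t_{k+1}/t_k\le C'c_0/\Lambda_k\to0$.

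(b) Put $A_k=2^{-k}\log(1/t_k)$. The bound in (2.11) reads $A_k\ge A_0/2$. As long as it holds, (2.14) gives $t_{k+1}\le C\Lambda_kt_k^2$. Hence $A_{k+1}\ge A_k-K_2\lambda$ for a constant $K_2$. The bound therefore persists for $k\le A_0/(2K_2\lambda)$, and it suffices to take $K\ge2K_2$. □

**Corollary 2.1:**
*Let $\bar u$ solve (1.1), let $F'$ be Lipschitz-continuous near $\bar u$, and let some index set satisfying (2.4) define a nonsingular branch. Apply Algorithm 2.1 to (1.4) with $\psi=\psi_q$, starting in the ball of a small radius $r$ centered at $\bar x=(\bar u,F(\bar u))$.*

*(a) If $1<q<2$, there is $c>0$ such that, outside a subset of relative measure $O(r^c)$, all steps are full, and the iterates either reach $\bar x$ or converge to it Q-superlinearly, with R-order at least $q$.*

*(b) If $q=2$, then for every $\eta>0$ there is $c>0$ such that, for all small $r$ and outside a subset of relative measure $\eta$, the iterates either reach $\bar x$ or satisfy $t_k\le r^{2^{k-1}}$ for all $k\le c\log(1/r)$. In particular, they attain the accuracy $\exp(-r^{-c\log2})$.*

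*The same holds for any problem (2.1) satisfying the assumptions of Theorem 2.1, provided the gradients $a_i'$, $b_i'$, $i\in I_0$, are linearly independent.*

*Proof*
The pairs $(a_i,b_i)$, $i\in I_0$, can be taken as coordinates; in (1.4) they already are. The ball is contained in a product of discs in these coordinate planes and a ball in the remaining coordinates, of comparable volume. On this product, the polar angles are independent and uniformly distributed. Hence the starting points with angles outside $\Theta_\lambda$ have relative measure $O(e^{-\lambda})$. Apply Theorem 2.1 with $\lambda=\log(1/r)/K$ for (a), and with a large fixed $\lambda$ for (b). □

The regularity assumption in Corollary 2.1 is very weak. For instance, it always holds when $\bar u=0$, since one can take $I=\emptyset$. If other solutions accumulate at $\bar u$, assertion (a) says that the method still selects $\bar u$.

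If $F'(\bar u)$ is a $P_0$-matrix, the exceptional set is explicit. All nonzero branch determinants then have the same sign, so $|D(y)|\ge c\prod_i\min\{y_i,1-y_i\}$. By (2.6) and (2.8), one can take $\Theta_\lambda=G$, which only requires the initial pairs not to be too close in angle to the axes.

## 3. EXPONENTS $q\ge2$ AND ATTRACTION TO CRITICAL DIRECTIONS

We now show that the restriction on $k$ in Theorem 2.1(b) cannot be removed. In this section, $H$, $a$, $b$ have Lipschitz-continuous second derivatives near $\bar x$, and none of them needs to be affine. We allow any complementarity function satisfying the following condition.

**(S)** $\psi$ is concave and positively homogeneous, its gradient is Lipschitz-continuous near $(1,0)$ and $(0,1)$, and $\psi'(1,0)=(0,1)$, $\psi'(0,1)=(1,0)$.

This covers $\psi_q$ for all $q\ge2$, as well as the minimum function.

For smooth equations, linear convergence with ratio $1/2$ along directions of 2-regularity goes back to [11]; see also [13]. Extrapolation, that is, the auxiliary sequence
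$$\widehat x^{k+1}=x^k+2v^k,$$
is analyzed in [12], and acceptance of the full step in [9]. This theory has been extended to equations with semismooth derivatives [8, 17] and to piecewise smooth equations [7], which covers the minimum function. The Fischer–Burmeister reformulation belongs to neither class. Proposition 3.1 adapts the arguments of [9, 13] to a thin region. The new step is Theorem 3.1, which shows that a whole cone feeds into this region.

Fix a branch $g$, and put $L=g'(\bar x)$ and $Q(z)=\frac12g''(\bar x)[z,z]$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}L)^\perp$. We consider a unit vector $\bar v$ such that
$$L\bar v=0,\qquad c_i:=h_i'(\bar x)\bar v>0\quad\forall\,i\in I_0. \tag{3.1}$$
Such a *critical direction* is a strictly complementary solution of the linearized problem. The branch is *2-regular* in the direction $\bar v$ if $L+\Pi Q'(\bar v)$ is nonsingular. Define the truncated cone
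$$U_\varepsilon=\{x\mid 0<t<\varepsilon,\ \|z/t-\bar v\|<\varepsilon\}.$$

For small $\varepsilon$ and $x\in U_\varepsilon$, we have $h_i(x)\ge ct$ for $i\in I_0$, and $h_i(x)\ge c$ for $i\in I_1$. The ratios $\delta_i=g_i(x)/h_i(x)$ are therefore small:
$$\delta_i=O(\|Lz\|/t+t)\quad(i\in I_0),\qquad\delta_i=O(\|Lz\|+t^2)\quad(i\in I_1). \tag{3.2}$$
Write $\Phi_i=h_i\phi_i(\delta_i)$, where $\phi_i$ is $\psi(1,\cdot)$ or $\psi(\cdot,1)$, and set
$$\gamma_i=\frac{\phi_i(\delta_i)-\delta_i\phi_i'(\delta_i)}{\phi_i'(\delta_i)}.$$
For $i>p$, put $h_i=\delta_i=\gamma_i=0$. Condition (S) implies
$$\Phi_i(x)=g_i(x)(1+O(\delta_i)),\qquad0\le\gamma_i\le C\delta_i^2. \tag{3.3}$$
With $\Gamma=\operatorname{diag}(\gamma_i)$, the Newton equation at $x$ is equivalent to
$$g(x)+g'(x)v+\Gamma\big(h(x)+h'(x)v\big)=0. \tag{3.4}$$

**Proposition 3.1:**
*Assume (S) and (3.1), and let $g$ be 2-regular in the direction $\bar v$. For every $M>0$ there is $\varepsilon>0$ such that, from any $x^0\in U_\varepsilon$ with $\|Lz^0\|\le Mt_0^2$, Algorithm 2.1 generates an infinite sequence with $t_{k+1}\ge t_k/3$ for all $k$. Moreover,*
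$$\tau_k=1\ \text{ for large }k,\qquad 2^kz^k\to\widehat v\in\ker L\setminus\{0\},\qquad\widehat x^k-\bar x=O(4^{-k}). \tag{3.5}$$

*Proof*
Put $\mu=\|Lz\|/t^2$. Consider $x\in U_{\varepsilon_0}$ with $\mu\le M+1$, where $\varepsilon_0$ is small. By (3.2) and (3.3), $\Gamma=O(t^2)$, $\Gamma h(x)=O(t^3)$, and
$$\Phi(x)=Lz+Q(z)+O(t^3). \tag{3.6}$$
By 2-regularity, $2\Pi Q(\bar v)=(L+\Pi Q'(\bar v))\bar v\ne0$. Hence $\|\Phi(x)\|\ge\|\Pi\Phi(x)\|\ge ct^2$.

In terms of $y=v+z/2$, equation (3.4) becomes
$$\big(L+Q'(z)+O(t^2)\big)y=-Lz/2+O(t^3).$$
Multiplication by $I-\Pi+\Pi/t$ turns the matrix into $L+\Pi Q'(z/t)+O(t)$, which has a bounded inverse, and the right-hand side into $O(t^2)$. So $v$ exists and is unique, and
$$v=-z/2+O(t^2),\qquad L(z+v)=O(t^3). \tag{3.7}$$

Now let $x\in U_{\varepsilon_0/2}$ with $\mu\le M$ and $t$ small. Let $x^+=x+\tau v$ with $\tau\in(0,1]$. From (3.7),
$$t^+=(1-\tau/2)t+O(t^2),\qquad\frac{z^+}{t^+}=\frac zt+O(t),\qquad\mu^+\le\frac{1-\tau}{(1-\tau/2)^2}\,\mu+O(t). \tag{3.8}$$
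Thus (3.6) applies at $x^+$ too, and gives
$$\Phi(x^+)=(1-\tau)\Phi(x)+\tau^2Q(z)/4+O(t^3). \tag{3.9}$$

Since $\|\Phi(x)\|\ge ct^2$, there is a fixed power $\tau_*$ of $\varkappa$ satisfying (2.2) for all small $t$. The accepted stepsize is therefore at least $\tau_*$. Then (3.8) yields $t/3\le t^+\le(1-\tau_*/4)t$ and $\mu^+\le\rho\mu+O(t)$, with a fixed $\rho<1$. By induction, if $\varepsilon$ is small, $\mu_k$ remains at most $M$, and the directions $z^k/t_k$ drift by only $O(t_0)$ in total. So these estimates hold at all iterations, and $t_k\to0$, $\mu_k\to0$.

Now (3.6) and (3.9) give $\|\Phi(x^k+v^k)\|/\|\Phi(x^k)\|\to1/4$. As $\sigma<3/4$, the full step is eventually accepted. From then on, $z^{k+1}=z^k/2+O(t_k^2)$. Since $\sum_kt_k<\infty$, the sequence $2^kz^k$ has a nonzero limit, which lies in $\ker L$. Finally, $\widehat x^{k+1}-\bar x=z^k+2v^k=O(t_k^2)$ by (3.7). □

The region in Proposition 3.1 has asymptotic density zero when $L\ne0$. Elsewhere in $U_\varepsilon$, the term $\Gamma$ in (3.4) can dominate the curvature of $g$, and the step can be quadratically convergent. We next show that, in the case of corank one, this cannot last.

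**Theorem 3.1:**
*Assume (S) and (3.1), and let $\ker L=\operatorname{span}\{\bar v\}$. Suppose that there is $\ell\in\mathbb R^n$ with*
$$L^\top\ell=0,\qquad\langle\ell,Q(\bar v)\rangle=1,\qquad\ell_i>0\quad\forall\,i\in I_0. \tag{3.10}$$
*Then there is $\varepsilon>0$ such that, from every $x^0\in U_\varepsilon$, Algorithm 2.1 generates an infinite sequence satisfying (3.5). Moreover, $t_{k+1}\ge t_k/3$ for all $k\ge1+\log(1/t_0)$.*

*Proof*
Since $L$ has corank one, the two equalities in (3.10) imply 2-regularity in the direction $\bar v$. Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly on $U_\varepsilon$. Put
$$\xi=\|z/t-\bar v\|,\qquad\omega=\sum_{i\in I_0}\ell_ic_i\gamma_i.$$
By (3.2), (3.3) and the positivity of $\ell_ic_i$, we have $\gamma_i=O(\omega)$ for $i\in I_0$, $\gamma_i=o(t^2)$ for $i\notin I_0$, and
$$0\le\omega\le C(\xi+t)^2. \tag{3.11}$$

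For the full step $z^+=z+v$, equation (3.4) reads
$$(g'(x)+\Gamma h'(x))z^+=g'(x)z-g(x)+\Gamma(h'(x)z-h(x))=t^2(Q(\bar v)+o(1)).$$
The matrix here is $L+E$, where
$$\|E\|=O(t+\omega),\qquad\langle\ell,E\bar v\rangle=(2t+\omega)(1+o(1)).$$
Write $z^+=\zeta\bar v/(2t+\omega)+y$ with $y\perp\bar v$. The equation becomes
$$Ly+Ey+\zeta\,\frac{E\bar v}{2t+\omega}=t^2(Q(\bar v)+o(1)).$$
The vector multiplying $\zeta$ is bounded, and its inner product with $\ell$ is $1+o(1)$. Also, $L$ maps $\bar v^\perp$ bijectively onto $\ell^\perp$, and $E=o(1)$. Hence this system in $(y,\zeta)$ has a uniformly bounded inverse, and $y,\zeta=O(t^2)$. Taking the inner product with $\ell$ gives $\zeta=t^2(1+o(1))$. Consequently, for a constant $C\ge1$,
$$t^+=\frac{t^2(1+o(1))}{2t+\omega},\quad\|Lz^+\|\le Ct^2,\quad\xi^+\le C(t+\omega),\quad\omega^+\le C(t+\omega)^2. \tag{3.12}$$
The last estimate uses (3.11) at the new point. By (3.11), (3.12) and induction, full steps started in $U_\varepsilon$ stay in $U_{2C\varepsilon}$ if $\varepsilon$ is small.

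Call a point *captured* if $\|Lz\|\le Mt^2$. At a point that is not captured, (3.3) and (3.12) give
$$\|\Phi(x)\|\ge(M-C')t^2/2,\qquad\|\Phi(x+v)\|\le C't^2,$$
with $C'$ independent of $M$. Fix $M\ge16C$ so large that the full step is accepted at such points. Then take $\varepsilon$ so small that Proposition 3.1 applies to all captured points of $U_{2C\varepsilon}$. It remains to bound the index of the first captured iterate.

If $\omega\le t$, then (3.12) gives $t^+\ge t/4$ and $\|Lz^+\|\le16C(t^+)^2$, so the new point is captured. Suppose that none of $x^0,\dots,x^N$ is captured. Then, for $k<N$, we have $\omega_k>t_k$, and hence
$$\omega_{k+1}\le4C\omega_k^2,\qquad t_{k+1}\ge\frac{t_k^2}{4\omega_k}.$$
We may assume that $4C\omega_0\le e^{-2}$, so that $4\omega_k\le\exp(-2^{k+1})$. For $A_k=2^{-k}\log(1/t_k)$, this gives $A_{k+1}\le A_k-1$. Since $A_N>0$, we conclude that $N<A_0=\log(1/t_0)$. □

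The sign condition in (3.10) has a simple meaning. The adjugate of $L$ is $\nu\bar v\ell^\top$ with some $\nu\ne0$. Replacing $g_i$ by $h_i$ for one $i\in I_0$ therefore gives a branch with determinant $\nu\ell_ic_i$, while
$$\det g'(\bar x+t\bar v)=2\nu t+O(t^2).$$
So (3.10) says that the neighboring branches are nonsingular and have the same orientation as $g$ has along the critical ray. In particular, a nonsingular branch exists.

For the NCP, these determinants are principal minors of $F'$, up to a common sign, and $\bar u+t\bar v\ge0$ in the standard form for small $t>0$. Thus, given (3.1), corank one, 2-regularity and nonsingularity of the neighboring branches, (3.10) holds whenever $F'(u)$ is a $P_0$-matrix for $u\ge0$ near $\bar u$.

The assumptions of Theorem 3.1 are also the same for both forms of the NCP. Indeed, the null vector for (1.4) is proportional to $(\bar v,F'(\bar u)\bar v)$, and the first $p$ components of its left null vector form a left null vector for (1.3). At every such solution, therefore, **the conclusion of Corollary 2.1(a) holds for all $q\in(1,2)$ and fails for all $q\ge2$.**

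For the Fischer–Burmeister function, the logarithmic bound in Theorem 3.1 has the right order. This does not require affine pairs, and so it applies to the method tested in [15].

**Proposition 3.2:**
*In addition to the assumptions of Theorem 3.1, let $\psi=\psi_2$ and*
$$\chi:=\sum_{i\notin I_0}\ell_iQ_i(\bar v)\ne0,$$
*where $i$ ranges over $\{1,\dots,n\}\setminus I_0$. If $\varepsilon$ is small, then for almost every unit vector $y$ with $\|y-\bar v\|<\varepsilon$ there is $c(y)>0$ such that, for all small $t_0$, the iterates started at $\bar x+t_0y$ satisfy*
$$t_k\le t_0^{2^{k-1}}\qquad\text{for all }k\le c(y)\log(1/t_0).$$

*Proof*
We keep the notation of the previous proof. For $\psi_2$ we have $\gamma_i=\delta_i^2/2+O(|\delta_i|^3)$.

Consider an iterate with $t\le\omega^2$. It is not captured, since $\omega=O(t^2)$ at captured points. So the step is full. Moreover, $t=o(\omega)$, and (3.12) gives $\omega t^+=t^2(1+o(1))$ and $v=-z+o(t)$. For $i\in I_0$, we have $h_i(x)+h_i'(x)v=c_it^+(1+o(1))$. By Taylor's formula and (3.4),
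$$g_i(x^+)=-\gamma_ic_it^+(1+o(1))+t^2(Q_i(\bar v)+o(1)).$$
Multiplying by $\ell_i$ and summing, we obtain
$$\sum_{i\in I_0}\ell_ig_i(x^+)=-t^2+(1-\chi)t^2+o(t^2)=-(\chi+o(1))t^2.$$
Since $h_i(x^+)=O(t^+)$, it follows that $\max_{i\in I_0}|\delta_i^+|\ge c\omega$. Thus, for a constant $c_*\in(0,1/2]$,
$$\omega^+\ge c_*\omega^2,\qquad t^+\le t^2/(c_*\omega). \tag{3.13}$$

For $i\in I_0$, the gradient $g_i'(\bar x)$ is nonzero. Otherwise, $\ell$ would be a multiple of the $i$-th coordinate vector, and $\chi$ would vanish. Hence, for almost every $y$, the quantity $\omega_0$ has a positive limit as $t_0\to0$, and $\lambda=\log(1/(c_*\omega_0))$ has a finite positive limit.

As long as $t_j\le\omega_j^2$ for all $j<k$, (3.13) gives
$$c_*\omega_k\ge\exp(-2^k\lambda),\qquad A_k\ge A_0-k\lambda/2.$$
Let $t_0$ be so small that $A_0\ge4\lambda$. For $k\le A_0/\lambda$ we then have $A_k\ge A_0/2\ge2\lambda$. This implies $t_k\le\omega_k^2$, and the induction continues. The inequality $A_k\ge A_0/2$ is the required estimate. □

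## 4. EXAMPLES

**Example 4.1.** Let $p=1$, $F(u)=u^2$, $\bar u=0$, and use the slack form. The branch $(u,u^2-s)$ is nonsingular. The branch $(s,u^2-s)$ satisfies the assumptions of Theorem 3.1 with $\bar v=(1,0)$ and $\ell=(1,1)$. For $q<2$, Corollary 2.1 gives superlinear convergence from a set of density one.

Now let $q=2$, and put $\gamma_k=\alpha^k/\beta^k$. For $0<|u^0|<1/4$, the full steps are
$$u^{k+1}=\frac{(u^k)^2}{2u^k+\gamma_k}>0,\qquad s^{k+1}=-\gamma_ku^{k+1},\qquad\gamma_{k+1}=\frac{\sqrt{1+\gamma_k^2}-1}{\sqrt{1+\gamma_k^2}+\gamma_k}.$$
Positivity for $u^0<0$ follows from $\gamma_0\ge1/2$. Since $\gamma_{k+1}\le\min\{1/2,\gamma_k^2/2\}$, a fixed number of full steps brings any sufficiently close starting point with $u^0\ne0$ into $U_\varepsilon$. By Theorem 2.1(b), these steps are accepted outside a set of density zero. Theorem 3.1 then shows that convergence is *linear* from a set of density one.

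For $u^0=s^0=10^{-2}$, the recursion gives the following rounded values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $u^k$ | 9.8e-5 | 5.6e-8 | 2.5e-13 | 8.6e-22 | 2.6e-34 | 1.8e-50 | 4.1e-65 | 2.0e-65 | 1.0e-65 |

With the tolerance $10^{-11}$ used in [15], this run would stop at $k=3$, long before the linear rate appears.

**Example 4.2.** The threshold also occurs in the standard form. Let
$$F(u)=(u_2-1,\ u_1^2-u_2+1),\qquad\bar u=(0,1).$$
Here $I_0=\{1\}$, the pair $(u_1,F_1(u))$ is affine with independent gradients, and the branch $(u_1,F_2(u))$ is nonsingular. So Corollary 2.1 applies to (1.3). The branch $g=F$ satisfies the assumptions of Theorem 3.1 and Proposition 3.2, with $\bar v=(1,0)$, $\ell=(1,1)$ and $\chi=1$.

**Example 4.3.** The assumption of affine pairs in Theorem 2.1 matters. Take $F(u)=u^2$ in the standard form. For small $u>0$, the full step is $u^+=u^2/(2u+\gamma)$ with $\gamma=O(u^q)$. Convergence is therefore linear for every $q>1$, in contrast with Example 4.1.

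For $q=2$, the extrapolated point is $\widehat u^+=-u^2/4+O(u^3)$. Its residual is asymptotically $u^2/2$, while that of $u^+$ is $u^2/4$. Thus extrapolation can greatly reduce the error without helping a stopping test based on the residual. This may account for some of the equal iteration counts with and without extrapolation in [15].

## 5. CONCLUDING REMARKS

For affine degenerate pairs and a nonsingular branch, the weights of $\psi_q$ keep the inverse Newton matrices below $\exp(O(q^k))$ for most starting points. Quadratic convergence can absorb such a loss when $\sum_kq^k2^{-k}$ converges, much as under Bruno's condition in small divisor theory. The Fischer–Burmeister function is the first member of the family for which this series diverges. Its partial sums grow only linearly, which explains both the attraction and its long delay.

The results are local and refer to exact arithmetic. Superlinear convergence is obtained outside an exceptional set of starting points, and for general nonlinear $F$ it requires slack variables. Solutions at which every branch is singular are covered only by Proposition 3.1, under its assumptions. Attraction from an open cone for coranks greater than one remains open.

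## REFERENCES

1. Chen, J.-S. & Pan, S. (2008) A family of NCP functions and a descent method for the nonlinear complementarity problem. *Comput. Optim. Appl.*, **40**, 389–404.
2. Daryina, A.N., Izmailov, A.F. & Solodov, M.V. (2005) A class of active-set Newton methods for mixed complementarity problems. *SIAM J. Optim.*, **15**, 409–429.
3. Ding, C., Feng, F. & Li, X. (2026) Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551.
4. Facchinei, F., Fischer, A. & Herrich, M. (2014) An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Math. Program.*, **146**, 1–36.
5. Feng, F., Ding, C. & Li, X. (2025) A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. *Math. Program.*
6. Fischer, A. (1992) A special Newton-type optimization method. *Optimization*, **24**, 269–284.
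7. Fischer, A., Izmailov, A.F. & Jelitte, M. (2021) Newton-type methods near critical solutions of piecewise smooth nonlinear equations. *Comput. Optim. Appl.*, **80**, 587–615.
8. Fischer, A., Izmailov, A.F. & Jelitte, M. (2024) Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. *J. Optim. Theory Appl.*, **203**, 2179–2205.
9. Fischer, A., Izmailov, A.F. & Solodov, M.V. (2021) Unit stepsize for the Newton method close to critical solutions. *Math. Program.*, **187**, 697–721.
10. Fischer, A. & Kanzow, C. (1996) On finite termination of an iterative method for linear complementarity problems. *Math. Program.*, **74**, 279–292.
11. Griewank, A. (1980) Starlike domains of convergence for Newton's method at singularities. *Numer. Math.*, **35**, 95–111.
12. Griewank, A. (1985) On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Rev.*, **27**, 537–563.
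13. Izmailov, A.F., Kurennoy, A.S. & Solodov, M.V. (2018) Critical solutions of nonlinear equations: Local attraction for Newton-type methods. *Math. Program.*, **167**, 355–379.
14. Izmailov, A.F. & Solodov, M.V. (2014) *Newton-type methods for optimization and variational problems*. Cham: Springer.
15. Izmailov, A., Uskov, E. & Yan, Z. (2023) Newton method vs. semismooth Newton method for singular solutions of nonlinear complementarity problems. *Adv. Syst. Sci. Appl.*, no. 3, 16–26.
16. Lee, C.-p. & Wright, S.J. (2026) Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.
17. Oberlin, C. & Wright, S.J. (2009) An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. *Math. Program.*, **117**, 355–386.
18. Qi, L. (1993) Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.*, **18**, 227–244.
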